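# SHARP LIMITS OF THE CUBE-ROOT RULE FOR DESIGN POINTS IN TRANSFORMED DENSITY REJECTION

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, transformed density rejection, optimal design points, lower bounds, affine arc length

## ABSTRACT

Derflinger and Hörmann derived a cube-root rule for placing the design points of transformed density rejection, and an asymptotic formula for the resulting areas. We determine how far both can be extended for positive densities on a compact interval. The formula for the area between hat and squeeze is a lower bound for all finite designs containing the mode if and only if the transformation satisfies $3T'T'''\ge 5T''^2$. For power transformations this means $-1/2\le c\le 1$, which includes the logarithm. If the curvature may vanish, but not identically, the rule stays asymptotically optimal for densities with five continuous derivatives, and no lower order of smoothness suffices. For smoothness $2\le s<5$ its worst-case rate of convergence has exponent $3(s-1)/(s+1)$ instead of 2. On the real line the rule can converge arbitrarily slowly for an analytic log-concave density.

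## 1. INTRODUCTION

Transformed density rejection (TDR) generates variates from a density $f$ for which $T(f)$ is concave, see (5), (6), (7). Tangents and secants at a set of design points give a hat and a squeeze. The area $A_1$ between hat and density determines the number of rejections. The area $A_3$ between hat and squeeze determines the number of evaluations of $f$.

Derflinger and Hörmann (4) studied the best choice of $N$ sub-intervals for large $N$. They introduced a weighted curvature $\theta$ and proposed to give all sub-intervals the same share of $L=\int\theta^{1/3}$. We call this the *cube-root rule*. They proved that it yields $A_j\sim jL^3/N^2$, assuming that the domain is compact, that $f$ has five continuous derivatives and that $\theta$ is bounded away from zero. Their experiments suggest that little can be gained even for small $N$, and they found no twice differentiable density that caused difficulties. This raises two questions.

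The first is whether a finite design can beat the asymptotic formula. For the power transformations with $-1/2\le c\le1$ we prove that
$$A_3\ge 3L^3/N^2$$
for every $N$ and every design containing the mode. The density need only be positive and continuously differentiable, and the constant is best possible for each density. We also characterize all transformations for which this bound holds (Theorem 1).

The second is which assumptions the rule needs. With positive curvature two continuous derivatives are enough, so the five in (4) look like a by-product of the proof. We show that five is exactly the threshold once the curvature may vanish, even at a single point (Theorems 2 and 3). For smoothness $s<5$ the area can be nearly as large as $N^{-3(s-1)/(s+1)}$ for infinitely many $N$. For $s=2$ this is the rate $1/N$ of piecewise constant hats. We also find, up to arbitrarily slowly growing factors, how many additional points repair the rule.

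Asymptotic formulas of this type go back to the approximation of functions and convex curves, see McClure (13) and McClure and Vitale (14). Ludwig (12) and Böröczky (2) obtained the limits for optimal polygons and polytopes under much weaker assumptions; (16) is a survey. These results concern $N\to\infty$ and do not say when a given rule attains the limit.

For $c=1$ our finite bound follows from the classical inequality between affine arc length and triangle area, see Blaschke (1). The same is true for $c=-1/2$, where TDR corresponds to polygons for the ratio-of-uniforms region, see Leydold (10). We know of no earlier result for the other transformations, in particular for the logarithm.

It is known that equidistribution rules need care where their point density is small. Linder (11) gives sufficient conditions for quantizers. Usual remedies are to add a constant to the point density (8) or to spend $o(N)$ extra points, as for example in (15). The threshold, the worst-case exponents and the necessary number of extra points appear to be new.

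Section 2 collects notation and basic facts. Section 3 proves an inequality for a single cell, from which Section 4 derives the lower bound. Section 5 analyzes the rule for vanishing curvature, and Section 6 gives the matching examples. Section 7 treats unbounded domains.

## 2. HATS, SQUEEZES AND THE CUBE-ROOT RULE

Throughout, $T$ is five times continuously differentiable on $(0,\infty)$ with $T'>0$. We write $J$ for its range and $w=(T^{-1})'$. The power transformations are $T_c(x)=(x^c-1)/c$ and $T_0=\log$.

A quasi-density $f$ (its integral need not be one) is *admissible* on $[q,r]$ if it is positive and continuously differentiable and $g=T(f)$ is concave. Then $g''$ exists almost everywhere and is integrable. As in (4) we put
$$\theta=-\frac{g''\,w(g)}{24},\qquad L=\int_q^r\theta(x)^{1/3}dx .$$
A *design* with $N$ intervals consists of points $q=p_0<\dots<p_N=r$. For $L>0$ the cube-root rule takes any solution of
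$$\int_{p_i}^{p_{i+1}}\theta(x)^{1/3}dx=\frac LN,\qquad i=0,\dots,N-1. \tag{2.1}$$

For $I=[a,b]$ let $\Delta(I)$ be the triangle bounded by the secant of $g$ and the tangents at $a$ and $b$. Areas in the original scale are integrals of $w(y)\,dx\,dy$ in the transformed scale, where $w=\infty$ above $J$. The parts of $\Delta(I)$ above and below the graph of $g$ give the area $a_1(I)$ between hat and density and the area $a_2(I)$ between density and squeeze. We put $a_3=a_1+a_2$, and $A_j$ is the sum of $a_j$ over the intervals of a design.

The letters $C$ and $\kappa$ denote positive constants that may depend on $f$ and $T$ and may change from line to line. We use three elementary facts.

(F1) If $I_1,\dots,I_m$ are non-overlapping sub-intervals of $I$, then $\sum_k a_j(I_k)\le a_j(I)$. Indeed, additional points lower the hat and raise the squeeze.

(F2) Let $\ell=b-a$ and $d=g'(a)-g'(b)$. Then $\Delta(I)$ has ordinary area at most $\ell^2d/8$ and rises at most $\ell d/4$ above the secant. Hence $a_3(I)\le C\ell^2d$ whenever $\ell d$ is sufficiently small. In particular, equidistant points always give $A_3=O(N^{-2})$.

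(F3) If $g''(x)$ exists and $I$ shrinks to $x\in I$, then $a_j(I)/\ell^3\to j\theta(x)$. The convergence is uniform in $x$ if $f\in C^2$. To see this, note that on $I$ the function $g$, its secant and its tangents differ by $o(\ell^2)$ from those of the Taylor parabola at $x$. For the parabola the ordinary areas are $j|g''(x)|\ell^3/24$.

The next lemma is a weighted form of known results, compare (12) and (13).

**LEMMA 1:** Let $f$ be admissible.

(a) Every sequence of designs with $N$ intervals satisfies $\liminf N^2A_j\ge jL^3$ for $j=1,2,3$.

(b) The infimum $A_3^*$ of $A_3$ over all designs with $N$ intervals satisfies $N^2A_3^*\to3L^3$.

Proof: (a) Passing to a subsequence we may assume $A_j\to0$. Let $I_N(x)$ be the interval containing $x$. If $x$ is an interior point with $\theta(x)>0$, then $|I_N(x)|\to0$. Otherwise infinitely many of these intervals would contain a fixed interval with endpoint $x$, and $A_j$ would not tend to zero, by (F1) and (F3). Now (F3) and Fatou's lemma give
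$$\liminf\sum_I a_j(I)^{1/3}=\liminf\int_q^r\frac{a_j(I_N(x))^{1/3}}{|I_N(x)|}\,dx\ge j^{1/3}L .$$
The claim follows from Hölder's inequality,
$$\Big(\sum_I a_j(I)^{1/3}\Big)^3\le N^2A_j. \tag{2.2}$$

(b) Divide $[q,r]$ into a large number $n$ of intervals $I_i$ of equal length $\ell$. Let $d_i$ be the decrease of $g'$ on $I_i$, and let $w_i$ be the maximum of $w$ on $\Delta(I_i)$. Put $B_i=w_i\ell^2d_i/8$ and $S_n=\sum B_i^{1/3}$. We may assume that $g$ is not linear, so that $S_n>0$.

Cut $I_i$ into $m_i=\lfloor (N-n)B_i^{1/3}/S_n\rfloor+1$ equal parts. This produces at most $N$ intervals, and (F2) gives
$$A_3\le\sum B_i/m_i^2\le S_n^3/(N-n)^2 .$$
The number $S_n$ is the integral of the step function $(w_id_i/(8\ell))^{1/3}$. As $n\to\infty$ these functions converge almost everywhere to $(3\theta)^{1/3}$, and the integrals of their cubes stay bounded. By uniform integrability $S_n\to3^{1/3}L$. Letting first $N$ and then $n$ tend to infinity, and using (a), proves (b). ∎

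## 3. SPLITTING A SINGLE CELL

Fix $a<p<b$ and write $\Delta$, $\Delta_1$, $\Delta_2$ for the triangles of $[a,b]$, $[a,p]$, $[p,b]$. Both small triangles lie in $\Delta$, so the inequalities of this section are trivial if one of them is degenerate. In the proofs we may therefore assume $g'(a)>g'(p)>g'(b)$.

Let $X,P,Y$ be the points of the graph of $g$ over $a,p,b$, and let $Z$ be the third vertex of $\Delta$. The tangent at $P$ meets the segment $XZ$ in a point $U$ and the segment $ZY$ in a point $V$. Thus $\Delta_1=XUP$ and $\Delta_2=PVY$. We begin with the classical inequality, see (1), in its projective form.

**LEMMA 2:** Let $\psi(y)$ be a linear function (with constant term) that is positive on $\Delta$, and let $\nu$ be the measure $\psi(y)^{-3}dx\,dy$. Then
$$\nu(\Delta_1)^{1/3}+\nu(\Delta_2)^{1/3}\le\nu(\Delta)^{1/3}.$$

Proof: First let $\psi$ be constant. With the ratios of lengths $\lambda_1=XU/XZ$, $\lambda_2=ZV/ZY$ and $\lambda_3=UP/UV$ we have
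$$\nu(\Delta_1)=\lambda_1\lambda_2\lambda_3\,\nu(\Delta),\qquad \nu(\Delta_2)=(1-\lambda_1)(1-\lambda_2)(1-\lambda_3)\,\nu(\Delta).$$
The inequality of the arithmetic and geometric means gives the claim.

For non-constant $\psi$ apply the projective map $(x,y)\mapsto(x/\psi(y),1/\psi(y))$. It takes segments in $\Delta$ to segments, and its Jacobian has modulus $|\psi'|\psi^{-3}$. This reduces the claim to the first case. ∎

The weight that occurs in TDR is $w=\varphi^{-3}$, where $\varphi(T(x))=T'(x)^{1/3}$. Differentiating twice gives
$$\varphi''(T(x))=\frac{3T'(x)T'''(x)-5T''(x)^2}{9\,T'(x)^{11/3}}. \tag{3.1}$$
For $T_c$ the numerator is $(1-c)(1+2c)x^{2c-4}$. Thus $\varphi$ is linear only for $c=1$ and $c=-1/2$, and it is convex exactly for $-1/2\le c\le1$.

The main step is to extend Lemma 2 to convex $\varphi$. We replace $\varphi$ by a linear function that preserves the area of the large cell and does not decrease the area of either small cell. The comparison uses a sign-change argument of the kind described in (9).

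**LEMMA 3:** If $\varphi$ is convex and the admissible $f$ is monotone on $[a,b]$, then
$$a_3([a,p])^{1/3}+a_3([p,b])^{1/3}\le a_3([a,b])^{1/3}. \tag{3.2}$$

Proof: By reflection we may assume that $g$ increases. Denoting the height of a point by $y$ with its name as index, we have
$$y_X<y_U<y_P<y_V\le y_Y,\qquad y_U\le y_Z\le y_V .$$
Let $G,G_1,G_2$ be the lengths of the horizontal sections of $\Delta,\Delta_1,\Delta_2$ at height $y$. They are supported on $[y_X,y_Y]$, $[y_X,y_P]$ and $[y_P,y_Y]$. The function $G$ is concave, and it is positive in the interior of its support.

The ratio $R_1=G_1/G$ is non-increasing on $(y_X,y_P)$. Below $y_U$ both $G_1$ and $G$ are multiples of $y-y_X$, so $R_1$ is constant. Above $y_U$ the function $G_1$ is a multiple of $y_P-y$, and $G(y)/(y_P-y)$ increases because $G$ is concave and $G(y_P)>0$. In the same way $R_2=G_2/G$ is non-decreasing on $(y_P,y_Y)$.

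Next we choose a linear function $\psi$, positive on $[y_X,y_Y]$, such that
$$\int_{y_X}^{y_P}G\,(w-\psi^{-3})\,dy=0,\qquad \int_{y_P}^{y_Y}G\,(w-\psi^{-3})\,dy=0. \tag{3.3}$$
For this consider $\psi_t(y)=(1-t)(y_Y-y)+t(y-y_X)$ with $0<t<1$. By concavity $G(y)\ge\kappa(y_Y-y)$ on $(y_P,y_Y)$. So as $t\to0$ the integral of $G\psi_t^{-3}$ over $(y_P,y_Y)$ tends to infinity, while that over $(y_X,y_P)$ stays bounded. As $t\to1$ the roles are exchanged. The ratio of the two integrals therefore takes every positive value, and a suitable multiple of some $\psi_t$ satisfies Eqn. (3.3).

By Eqn. (3.3) the convex function $\varphi-\psi$ has zeros $z_1\in(y_X,y_P)$ and $z_2\in(y_P,y_Y)$. Hence $w\ge\psi^{-3}$ between these zeros and $w\le\psi^{-3}$ outside. On $(y_X,y_P)$ the factors $R_1-R_1(z_1)$ and $w-\psi^{-3}$ thus have opposite signs, and
$$\int G_1\,(w-\psi^{-3})\,dy=\int_{y_X}^{y_P}\big(R_1-R_1(z_1)\big)\,G\,(w-\psi^{-3})\,dy\le0 .$$
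This says that $a_3([a,p])\le\nu(\Delta_1)$. Using $R_2$ and $z_2$ we obtain $a_3([p,b])\le\nu(\Delta_2)$ in the same way. Finally $a_3([a,b])=\nu(\Delta)$ by Eqn. (3.3). Lemma 2 completes the proof. ∎

For $T_1$ and $T_{-1/2}$, Eqn. (3.2) holds without monotonicity. If all heights in $\Delta$ belong to $J$, we apply Lemma 2 with $\psi=\varphi$. Otherwise $c=-1/2$ and the right-hand side is infinite.

## 4. THE LOWER BOUND FOR FINITE N

We can now answer the first question. The relevant condition is
$$3T'(x)T'''(x)\ge5T''(x)^2\quad\text{for all }x>0, \tag{4.1}$$
which for $T_c$ means $-1/2\le c\le1$.

**THEOREM 1:** (a) Suppose that Eqn. (4.1) holds and $f$ is admissible. Then every design with $N\ge1$ intervals that contains a mode of $f$ satisfies
$$A_3\ge\frac{3}{N^2}\left(\int_q^r\theta(x)^{1/3}dx\right)^3. \tag{4.2}$$
Arbitrary designs satisfy Eqn. (4.2) with $N+1$ in place of $N$. For $T_1$ and $T_{-1/2}$ they satisfy it as it stands. If $L>0$, the constant 3 cannot be increased for this $f$.

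(b) If Eqn. (4.1) fails, there is a monotone admissible $f\in C^5$ with $\theta>0$ for which the cube-root rule gives $A_3<3L^3/N^2$ for every $N$.

Proof: (a) If a mode is a design point, $f$ is monotone on each interval $I$ of the design. Divide $I$ into $2^k$ equal parts $I'$. Repeated use of Lemma 3 gives $a_3(I)^{1/3}\ge\sum a_3(I')^{1/3}$. We let $k\to\infty$ and apply (F3) and Fatou's lemma as in Lemma 1. This yields
$$a_3(I)^{1/3}\ge3^{1/3}\int_I\theta(x)^{1/3}dx .$$
Summing over $I$ and using Eqn. (2.2) proves Eqn. (4.2).

To an arbitrary design we add a mode, which does not increase $A_3$. For $T_1$ and $T_{-1/2}$ this is unnecessary, by the remark after Lemma 3. Sharpness follows from Lemma 1(b), as adding one point does not change the limit.

(b) By Eqn. (3.1) there is a $y_0$ with $\varphi''(y_0)<0$. Put $\rho=\varphi^{-3/2}$, so that $w=\rho^2$. Define $\xi$ near $y_0$ by $\xi''=\rho$, $\xi(y_0)=0$ and $\xi'(y_0)=1$. Its inverse $g$ is increasing and concave. The quasi-density $f=T^{-1}(g)$ belongs to $C^5$ and has $\theta>0$. Under the substitution $x=\xi(y)$ we have $\theta^{1/3}dx=24^{-1/3}\rho\,dy$.

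Take an interval $I$ with $g(I)=[y-h,y+h]$ and put
$$D=\int_{-h}^h\rho(y+t)\,dt,\qquad m=\frac1D\int_{-h}^ht\,\rho(y+t)\,dt .$$
Then $3(\int_I\theta^{1/3})^3=D^3/8$.

The slopes of $\xi$ at $y\pm h$ differ by $D$, and the two tangents meet at height $y+m$. So the section of $\Delta(I)$ at height $y+t$ has length $\frac12D(h^2-m^2)\,\tau(t)$, where $\tau$ is the triangular probability density on $[-h,h]$ with mode $m$. This density has mean $m/3$ and second moment $(h^2+m^2)/6$.

Write $\rho(y+t)=\rho(y)(1+\rho_1t+\rho_2t^2+O(|t|^3))$. Then
$$D=2h\rho(y)\big(1+\rho_2h^2/3+O(h^3)\big),\qquad m=\rho_1h^2/3+O(h^3),$$
and
$$a_3(I)=\frac{Dh^2\rho(y)^2}{2}\left(1+\Big(-\frac{\rho_1^2}{9}+\frac{2\rho_1^2}{9}+\frac{\rho_1^2+2\rho_2}{6}\Big)h^2+O(h^3)\right).$$
Therefore, uniformly for $y$ near $y_0$,
$$\frac{a_3(I)}{D^3/8}=1+\Big(\frac{5\rho_1^2}{18}-\frac{\rho_2}{3}\Big)h^2+O(h^3)=1+\frac{\varphi''(y)}{4\varphi(y)}\,h^2+O(h^3).$$
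If the domain is a sufficiently short interval around $0$, this ratio is below one for all its sub-intervals. Summing over the intervals of the rule proves (b). ∎

Two examples for $T=\log$ show that the remaining restrictions in (a) are needed.

- *The mode cannot simply be omitted.* Take the logistic density $f(x)=1/(4\cosh^2(x/2))$ on $[-r,r]$ and $N=1$. As $r\to\infty$ the hat tends to $e^{-|x|}$ and $A_3\to2$. But $\theta=f^2/12$, so $3L^3\to B(\frac23,\frac23)^3/4=2.16\ldots$, where $B$ is the beta function.

- *There is no universal bound of this form for $A_1$.* Take $g(x)=2x-\sqrt{x^2+\varepsilon^2}$ on $[-1,1]$ and let $\varepsilon\to0$. Then $L^3$ has order $\varepsilon^2\log^3(1/\varepsilon)$. Already for $N=1$ the transformed hat exceeds $g$ by at most $\sqrt{x^2+\varepsilon^2}-|x|+\varepsilon^2/2$. Hence $A_1=O(\varepsilon^2\log(1/\varepsilon))$ and $A_1/L^3\to0$.

## 5. VANISHING CURVATURE

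We turn to the second question. For real $s$ we write $f\in C^s$ if $f$ has $\lfloor s\rfloor$ continuous derivatives and, for non-integer $s$, the last one is Hölder continuous with exponent $s-\lfloor s\rfloor$. Let $2\le s\le5$ and let $f\in C^s$ be admissible. Then $\theta\in C^{s-2}$. We put
$$\sigma=\frac{3(s-1)}{s+1},$$
which increases from 1 at $s=2$ to 2 at $s=5$.

Near a zero of $\theta$ an interval of the rule can be long, and (F3) no longer controls its area. We need a bound that is valid for all lengths. For integer $s$ let $H(I)$ be the oscillation of $\theta^{(s-2)}$ on $I$. Otherwise let it be the Hölder constant on $I$ of the highest derivative of $\theta$. The following lemma is an interpolation inequality of Gagliardo–Nirenberg type, proved by the usual comparison with polynomials.

**LEMMA 4:** If $I$ has length $\ell$ and $\mu=\int_I\theta^{1/3}$ is sufficiently small, then
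$$a_3(I)\le C\left(\mu^3+H(I)^{2/(s+1)}\,\ell^2\mu^\sigma\right).$$

Proof: We may assume $\mu>0$. Write $H=H(I)$ and $M=\max_I\theta$. For $0<\delta\le\ell$ take an interval $I'\subset I$ of length $\delta$ on which this maximum is attained. There is a Taylor polynomial $P$ of degree at most three with $|\theta-P|\le H\delta^{s-2}$ on $I'$.

The functional $\int_0^1|P|^{1/3}$ is continuous and positive on the compact set of such polynomials with $\max_{[0,1]}|P|=1$. By scaling,
$$\max_{I'}|P|^{1/3}\le C\delta^{-1}\int_{I'}|P|^{1/3}.$$
As the cube root is subadditive, it follows that
$$M^{1/3}\le C\left(\mu/\delta+(H\delta^{s-2})^{1/3}\right).$$
Choose $\delta=\min\{\ell,(\mu^3/H)^{1/(s+1)}\}$, with $\delta=\ell$ if $H=0$. Then the second term is at most the first, and
$$M^{1/3}\le C\left(\mu/\ell+H^{1/(s+1)}\mu^{(s-2)/(s+1)}\right). \tag{5.1}$$
The decrease of $g'$ on $I$ satisfies $d\le C\int_I\theta\le CM^{2/3}\mu$. It is small when $\mu$ is small, so (F2) gives $a_3(I)\le C\ell^2M^{2/3}\mu$. Inserting Eqn. (5.1) finishes the proof. ∎

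**THEOREM 2:** Let $f\in C^s$ be admissible, with $2\le s\le5$ and $L>0$, and let $j\in\{1,2,3\}$.

(a) If $s=5$, the cube-root rule gives $N^2A_j\to jL^3$. It is thus asymptotically optimal among all designs, whatever the zero set of $\theta$.

(b) Add to the points of the rule $K=K_N\ge0$ points that divide $[q,r]$ into equal parts. Then
$$A_j\le\frac{jL^3+o(1)}{N^2}+\frac{C}{(K+1)\,N^\sigma}. \tag{5.2}$$

Proof: Put $\mu=L/N$ and fix $\varepsilon>0$. Call an interval of the rule *good* if $\theta\ge\varepsilon$ somewhere on it. As $\theta$ is uniformly continuous and $\mu\to0$, the lengths of the good intervals tend to zero uniformly. By (F3) each of them has $a_j=(1+o(1))j\mu^3$, again uniformly. By (F1) they contribute at most $(jL^3+o(1))/N^2$, with or without added points.

Every other interval has length at least $\mu\varepsilon^{-1/3}$, so there are at most $(r-q)\varepsilon^{1/3}/\mu$ of them. We apply Lemma 4 to the pieces $I$ into which the added points cut them. Within one interval of the rule the first terms of the lemma sum to at most $C\mu^3$. The total contribution of these pieces is therefore at most
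$$C\varepsilon^{1/3}\mu^2+C\mu^\sigma\max_I\Big(H(I)^{2/(s+1)}|I|\Big), \tag{5.3}$$
with $C$ independent of $\varepsilon$. Since $H$ is bounded, $|I|\le(r-q)/(K+1)$ and $\varepsilon$ is arbitrary, (b) follows.

For (a) we have $\sigma=2$ and $K=0$. By Lemma 1(a) it suffices to show that the maximum in Eqn. (5.3) tends to zero. If it does not, then along a subsequence there are intervals $I_N$ of the rule for which both $|I_N|$ and $H(I_N)$ are bounded away from zero. We may assume that they converge to an interval $I$ of positive length. Then $\int_I\theta^{1/3}=0$, so $\theta$ and $\theta'''$ vanish on $I$. The uniform continuity of $\theta'''$ gives $H(I_N)\to0$, a contradiction. ∎

Part (a) covers the exponential power density $\exp(-x^4)$ on a compact interval, which was tested in (4) but lies outside the theorem proved there. If $\theta>0$ everywhere, all intervals are good for small $\varepsilon$, and we recover the familiar fact that $C^2$ suffices.

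For $2<s<5$, part (b) shows that optimality is restored by any $K_N=o(N)$ that grows faster than
$$N^{2-\sigma}=N^{(5-s)/(s+1)}.$$

## 6. FIVE DERIVATIVES ARE NEEDED

### 6.1 An Explicit Example

Let $T=T_c$ with $c\le0$, let $2\le s\le5$, and consider the log-concave quasi-density
$$f_s(x)=\exp\big(-\max(|x|-1,0)^s\big),\qquad -r\le x\le r,$$
where $r>1$. As $f_s$ is constant on $[-1,1]$, lowering $c$ does not remove the linear region of $g$. For $t=|x|-1\downarrow0$ we have $\theta\sim s(s-1)t^{s-2}/24$.

For odd $N$ the middle interval of the rule is $[-1-\delta,1+\delta]$, where $\int_1^{1+\delta}\theta^{1/3}=L/(2N)$. This gives
$$\delta^{s+1}\sim\frac{(s+1)^3}{9s(s-1)}\Big(\frac LN\Big)^3 .$$
The tangents at its ends have slopes $\pm(1+o(1))s\delta^{s-1}$. The triangle has base $2+o(1)$ and weight $w=1+o(1)$, while $a_2=O(\delta^s)$. So this single interval has
$$a_1\sim s\,\delta^{s-1}\sim s\left(\frac{(s+1)^3L^3}{9s(s-1)}\right)^{(s-1)/(s+1)}N^{-\sigma}. \tag{6.1}$$

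For example, $f_3$ is twice continuously differentiable, and for odd $N$ the rule gives $A_3\ge A_1\ge\kappa N^{-3/2}$.

The density $f_5$ has a Lipschitz continuous fourth derivative. For it Eqn. (6.1) equals $5(6/5)^{2/3}L^2/N^2$, whereas the best designs have $A_1\le A_3\sim3L^3/N^2$. Since $L\to0$ as $r\downarrow1$, the rule loses an arbitrarily large constant factor. Theorem 2(a) therefore fails if the fifth derivative is only required to be bounded.

### 6.2 A Single Zero of the Curvature

The example above can be repaired by adding the two points $\pm1$. In general no such repair exists, even if $\theta$ has only one zero and the extra points are placed with full knowledge of $f$.

**THEOREM 3:** Let $T$ be any transformation as in Section 2 and let $2\le s<5$. Let $K_N\ge0$ be integers with $K_N=o(N^{3/(s+1)})$, and let $\varepsilon_N\to0$ be positive. Then there is an admissible $f\in C^s$ on $[-1,1]$, with $\theta>0$ except at the mode, that has the following property. For infinitely many $N$, every design consisting of the points of the rule and at most $K_N$ further points satisfies
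$$A_j\ge\frac{\varepsilon_N}{(K_N+1)\,N^\sigma},\qquad j=1,2,3. \tag{6.2}$$
In particular, if $K_N=o(N^{(5-s)/(s+1)})$, then $f$ can be chosen so that $\limsup N^2A_j=\infty$ for all such designs.

Proof: We construct many narrow bumps of curvature, which carry too little of $\int\theta^{1/3}$ to attract design points. Fix a smooth function $\chi\ge0$ with compact support in $(0,1)$ and integral one. Let $B_n=[2^{-n},2^{-n+1}]$ for $n\ge1$. Choose $N_1<N_2<\dots$ so large that the numbers
$$M_n=4(K_{N_n}+1),\qquad \ell_n=2^{-n}/M_n,\qquad \delta_n=N_n^{-3/(s+1)}$$
satisfy $\delta_n\le\ell_n/7$, and that $\varepsilon_{N_n}\le9^{-n}$.

Divide $B_n$ into $M_n$ intervals $Q$ of length $\ell_n$. In the second and in the sixth seventh of each $Q$ place a bump
$$2^{-n}\delta_n^{s-2}\,\chi\big((x-x_0)/\delta_n\big),$$
where $x_0$ is the left end of that seventh. Its integral is $m_n=2^{-n}N_n^{-\sigma}$. The bumps have disjoint supports, so their sum $u_n$ over $B_n$ has $C^{s-2}$-norm at most $C2^{-n}$.

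Let $u_0$ be a smooth function on $[-1,1]$ that vanishes at $0$, is positive elsewhere, and is at most $N_n^{-3}$ on $B_n$. It can be obtained by summing smooth bumps with sufficiently small coefficients. Then $u=\sum_{n\ge0}u_n$ belongs to $C^{s-2}$. Define $g$ by
$$g(0)=T(1),\qquad g'(0)=0,\qquad g''=-\gamma u ,$$
where $\gamma>0$ is so small that $g$ and its tangents take values in a compact part of $J$ on $[-1,1]$. Then $f=T^{-1}(g)\in C^s$ is admissible and $\kappa u\le\theta\le Cu$. The mode $0$ is the only zero of $\theta$.

Now let $N=N_n$. Each bump contributes at most $C2^{-n/3}\delta_n^{(s+1)/3}=C2^{-n/3}/N$ to $\int\theta^{1/3}$. Including $u_0$ we obtain
$$\int_{B_n}\theta^{1/3}\le CM_n2^{-n/3}/N .$$
By Eqn. (2.1) the rule puts at most $1+CM_n2^{-n/3}$ points into $B_n$. Together with the $K_N$ further points these are at most $M_n/2$ for large $n$. So at least $M_n/2$ of the intervals $Q$ have no design point in their interior.

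Let $Q=[a,b]$ and let $x$ lie in its middle seventh. The tangent at $a$ exceeds $g(x)$ by
$$\gamma\int_a^x(x-t)u(t)\,dt\ge\gamma\ell_nm_n/7,$$
and the same bound holds for the tangent at $b$. Moreover, $g(x)$ exceeds the secant by at least
$$\gamma\int_a^x\frac{(t-a)(b-x)}{\ell_n}\,u(t)\,dt\ge3\gamma\ell_nm_n/49 .$$
Hence $a_j(Q)\ge\kappa\ell_n^2m_n$ for $j=1,2,3$. By (F1),
$$A_j\ge\kappa M_n\ell_n^2m_n=\kappa\,8^{-n}N^{-\sigma}/M_n .$$
As $\varepsilon_N\le9^{-n}$, this implies Eqn. (6.2) for large $n$.

For the last assertion take $\varepsilon_N=((K_N+1)N^{\sigma-2})^{1/2}$. Then Eqn. (6.2) reads $N^2A_j\ge1/\varepsilon_N$. ∎

Thus the second term in Eqn. (5.2) cannot be improved by any prescribed factor tending to zero. For $s=2$ the theorem says that no prescribed number $o(N)$ of additional points repairs the rule for all twice continuously differentiable densities.

A different partitioning function does not help either. Take the density of the last assertion with $K_N=0$, and let the design points be the $i/N$-quantiles of a fixed continuous distribution function $V$. For $-1<x<1$ let $L_1$ and $L_2$ be the integrals of $\theta^{1/3}$ to the left and right of $x$. Adding the point $x$ and applying Lemma 1(a) on both sides gives
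$$\liminf N^2A_3\ge3\left(\frac{L_1^3}{V(x)^2}+\frac{L_2^3}{(1-V(x))^2}\right).$$
This exceeds $3L^3$ unless $V(x)=L_1/L$. So only the cube-root rule could be asymptotically optimal, and for this density no fixed partitioning function is.

## 7. UNBOUNDED DOMAINS

On an unbounded domain the outer points $p_0$ and $p_N$ must be chosen too. Beyond them the hat $h$ is given by the outer tangents and the squeeze is zero. In (4) they are found by minimizing
$$\tilde S(p_0,p_N)=\int_{x\le p_0}h(x)\,dx+\frac3{N^2}\left(\int_{p_0}^{p_N}\theta(x)^{1/3}dx\right)^3+\int_{x\ge p_N}h(x)\,dx ,$$
which is introduced there as an approximation to the area between hat and squeeze.

Theorem 1 shows that $\tilde S$ is a lower bound for this area when $c=-1/2$. For $-1/2<c\le0$ the same holds for designs containing the mode, and for all designs if $N$ is replaced by $N+1$. So the infimum of $\tilde S$, which the set-up approximates anyway, bounds how much any other design could gain.

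Such a check is useful, because on the real line neither smoothness nor positive curvature protects the rule.

**THEOREM 4:** Let $T=\log$ and let $\varepsilon_N\to0$. There is a real-analytic log-concave quasi-density on $\mathbf R$, with $\theta>0$ everywhere, that has the following two properties.

(a) For all large $N$ and every choice of $p_0<p_N$, the cube-root rule on $[p_0,p_N]$ leaves an area of at least $\varepsilon_N$ between hat and density.

(b) Other designs with $N$ intervals leave an area $O(N^{-2})$ between hat and squeeze.

Proof: With $\chi$ as before, let $u_0$ be the even function given by
$$u_0(x)=\sum_{k\ge0}2^{-k}\delta_k^{-1}\chi\big((x-k)/\delta_k\big),\qquad x\ge0,$$
where $\delta_0=1/4$ and $0<\delta_k\le1/4$. Let $\eta$ be even and continuous with $0<\eta(x)\le e^{-|x|}$.

Carleman's theorem (3) states that a continuous function on $\mathbf R$ can be approximated by an entire function within any positive continuous error function. Taking the real part and symmetrizing, we obtain an even real-analytic $u$ with $u_0<u<u_0+\eta$. Put $g(0)=g'(0)=0$, $g''=-u$ and $f=e^g$. Then $|g'|\le3$ everywhere, and $|g'|\ge1$ for $|x|\ge1/4$. Hence
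$$e^{-3|x|}\le f(x)\le e^{1/4-|x|},\qquad 0<\theta=fu/24\le u .$$
Also $\int_{-1}^1\theta^{1/3}\ge L_0$ for some $L_0>0$ that does not depend on $\eta$ or on $\delta_1,\delta_2,\dots$.

(a) Suppose that $Q_m=[m,m+2]$ has no design point in its interior. On $[m+\frac12,m+\frac34]$ every tangent at a design point then exceeds $g$ by at least $2^{-m-3}$, because of the bumps at $m$ and $m+1$. The area between hat and density is therefore at least
$$b_m=e^{-3m-3}2^{-m-5}.$$
The same holds for $-Q_m$.

Choose $N_1<N_2<\dots$ such that $\varepsilon_N\le b_{m+3}$ for $N\ge N_m$. The $k$-th bump contributes $O(\delta_k^{2/3})$ to $\int u^{1/3}$. We can therefore choose the $\delta_k$ and $\eta$ so small that
$$\int_m^\infty u(x)^{1/3}dx<L_0/N_m\qquad\text{for all }m\ge1 .$$

Let $N_{m-1}\le N<N_m$. If $p_N<1$ or $p_0>-1$, then $Q_1$ or $-Q_1$ contains no design point. Otherwise each interval of the rule carries at least $L_0/N$ of $\int\theta^{1/3}$, which forces $p_{N-1}<m$. Then $Q_m$ or $Q_{m+2}$ has no design point in its interior. In all cases the area is at least $b_{m+2}\ge\varepsilon_N$.

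(b) For $0\le k<3\log n$ divide $[k,k+1]$ and its mirror image into $\lceil ne^{-k/3}\rceil$ equal parts. This takes $O(n)$ points. By (F2) the hat is at most $Ce^{-k}$ on these two intervals, and they contribute at most $Ce^{-k/3}/n^2$. The tails contribute $O(n^{-3})$. Taking $n$ proportional to $N$ proves (b). ∎

## 8. CONCLUSIONS

The area formula of (4) holds in a stronger sense than was known. For $-1/2\le c\le1$, no design that contains the mode has a smaller area between hat and squeeze than the formula predicts, however few points it uses. This range of $c$ is exact, and it contains both transformations in common use.

The cube-root rule has a precise limit of validity. On a compact interval one may drop the lower bound on the curvature, or reduce the five continuous derivatives to two, but not both. Without the lower bound, smoothness $2\le s<5$ guarantees only the exponent $3(s-1)/(s+1)$. Adding equidistant points is then essentially the best worst-case repair.
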